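# THE RATE OF THE CONJUGATE GRADIENT METHOD IN HILBERT SPACE AFTER A LOSS OF CONJUGACY

Claude

*Autonomous unpublished manuscript*

We study the conjugate gradient method with exact line searches for a quadratic function whose Hessian is an arbitrary bounded positive definite operator. With the standard start, the limit of $\|g_k\|^{1/k}$ need not exist. We prove that it does exist, whatever the spectrum, in two situations. In the first, the initial gradient and direction lie in one Krylov space and the later gradients lose their orthogonality without termination. In the second, an arbitrary nondegenerate gradient and direction have passed through one iteration whose two coefficients avoid a set of measure zero. The limit is given by the Green function of a set that is computed from the second iterate. We then exhibit an operator for which arbitrarily small errors reduce superlinear convergence to the Chebyshev rate or worse, and a class of operators with continuous spectrum for which small errors do not change the rate at all.

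KEY WORDS: Conjugate gradient, Hilbert space, linear convergence, Jacobi matrix, Green function.

## 1 INTRODUCTION

Consider the minimization of
$$f(x)=\tfrac12\langle x,Ax\rangle$$
on a real Hilbert space, where $A$ is self-adjoint and $mI\le A\le MI$ with $0<m<M$. We write $\kappa=M/m$, $g_k=Ax_k$ and $f_k=f(x_k)$. From a point $x_1$ and a direction $d_1\ne0$, the conjugate gradient method computes
$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k=-\frac{\langle g_k,d_k\rangle}{\langle d_k,Ad_k\rangle},\tag{1}$$
$$d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad \beta_k=\frac{\langle g_{k+1},Ad_k\rangle}{\langle d_k,Ad_k\rangle}.\tag{2}$$
The standard start is $d_1=-g_1$. Other starts arise when earlier iterations were inexact, or took place where the objective function was not yet quadratic.

In $R^n$, Crowder and Wolfe [2] found nonstandard starts for which convergence is only linear. Powell [8] proved that every start gives either termination or linear convergence. Yuan [14] obtained these results by backward and forward analyses, gave an explicit limit on the speed of convergence, and remarked that this limit might be improved. The question left open is what the rate actually is.

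We take up this question in Hilbert space, where even the standard start has no general answer. Its convergence factor is at most the Chebyshev factor
$$\theta_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$$
(see [3]), and convergence is superlinear if $A-I$ is compact [13]. Potential theory gives the exact factor when the spectral measure of $g_1$ is regular [5], [11], but in general there is no factor. For example, let $A$ be tridiagonal on $\ell^2$, with unit diagonal and off-diagonal entries $c_k\in(0,1/4]$, and let $g_1$ be the first coordinate vector. Then $\|g_{k+1}\|=c_1\cdots c_k/\det A_k$, where $A_k$ is the leading $k\times k$ block. If $c_k=1/4$ except for very small values at very sparse indices, then $\|g_k\|^{1/k}$ has lower limit $0$ and upper limit at least $1/6$.

We show that an error removes this irregularity. Put $R=R(z)=(A-z)^{-1}$, extend the inner product bilinearly, and define
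$$B(g,d)=\langle g,Rg\rangle\langle d,ARd\rangle-\langle g,Rd\rangle\langle g,ARd\rangle,\qquad \Delta(z)=1-\frac{4zB(g_2,d_2)}{\|g_2\|^4},\tag{3}$$
with $\Delta\equiv1$ if $g_2=0$. We shall see that $\Delta\not\equiv1$ exactly when the method does not terminate and $g_2,g_3,\dots$ are not mutually orthogonal. In this case
$$\Sigma=\{x\in R:\ \Delta(x+i0)\text{ exists and does not belong to }[0,\infty)\}\tag{4}$$
has positive Lebesgue measure $|\Sigma|$. Let $\mathcal U(\Sigma)$ consist of the functions
$$u(z)=c_0+\int\log|z-t|\,d\rho(t),$$
with $\rho$ a probability measure of compact support in $(0,\infty)$, such that $u\ge0$ in the plane and $u=0$ almost everywhere on $\Sigma$. Set
$$G(\Sigma)=\sup\{u(0):\ u\in\mathcal U(\Sigma)\}.$$
This is a version of the minimal-carrier Green function of Stahl and Totik [11], evaluated at the origin. We consider two kinds of start.

**(K)** We have $g_1=\varphi(A)v$ and $d_1=\psi(A)v$ for a vector $v$ and real polynomials $\varphi,\psi$, and $\Delta\not\equiv1$. A standard run in which finitely many $\alpha_k$ and $\beta_k$ have been replaced by other numbers produces vectors of this form.

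**(P)** We have $g_1=g_0+\alpha_0Ad_0$ and $d_1=-g_1+\beta_0d_0$, where $\alpha_0,\beta_0$ are real parameters. The vectors $g_0,d_0$ are arbitrary, except that $\langle g_0,d_0\rangle\neq0$, that $g_0,Ag_0$ are linearly independent, and that $d_0,Ad_0,A^2d_0$ are linearly independent.

Our main result, Theorem 3.7, is that
$$\lim_{k\to\infty}\|g_k\|^{1/k}=e^{-G(\Sigma)}\in(0,1)\tag{5}$$
for every start (K), and for almost every $(\alpha_0,\beta_0)$ in (P). Nothing is assumed about the spectrum or the spectral measures. For every start with $\Delta\not\equiv1$, the right side of (5) is a lower bound for the lower limit.

Several ingredients are known. In finite dimension the normalized gradients follow the discrete Neumann system of Ragnisco [9] (see also [7]), and $\Delta$ is its spectral invariant. There $\Sigma$ is a finite union of intervals, and (5) is what the finite-gap theory of Jacobi matrices [12] leads one to expect. The idea of reading a perturbed run as an exact run for another operator is due to Greenbaum [6]. Comparing the measure of short intervals with powers of their length is a method of [11]. The main new step is to prove that an error surrounds essentially all the spectral mass with enough of $\Sigma$ to force a limit, however singular that mass is.

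In the next section we continue the iteration backward and identify the resulting Jacobi matrix. In section 3 we prove (5) by forward analysis. In section 4 we apply it to small errors.

## 2 BACKWARD ANALYSIS

The first lemma is contained in [14] for $R^n$.

**Lemma 2.1.** *If $k\ge2$ and $g_k\ne0$, then*
$$\langle g_k,d_k\rangle=-\|g_k\|^2,\quad \langle g_{k+1},g_k\rangle=0,\quad \beta_k=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad f_k-f_{k+1}=\tfrac12\alpha_k\|g_k\|^2\ge \frac{f_k}{\kappa}.$$

*Proof.* By construction $\langle g_k,d_{k-1}\rangle=\langle d_k,Ad_{k-1}\rangle=0$. This gives the first relation. It also shows that $g_{k+1}$ is orthogonal to both $d_k$ and $d_{k-1}$, hence to $g_k$. For every $k\ge1$, with $\gamma_k=-\langle g_k,d_k\rangle$, we have
$$\beta_k\gamma_k=\alpha_k\langle g_{k+1},Ad_k\rangle=\|g_{k+1}\|^2-\langle g_{k+1},g_k\rangle,\tag{6}$$
which gives the third relation. Finally, conjugacy implies $\langle d_k,Ad_k\rangle\le\langle g_k,Ag_k\rangle$, so $\alpha_k\ge1/M$, and we have $\|g_k\|^2\ge2mf_k$. □

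The next identity takes the place of the scalar recurrence in [14, Lemma 3.8].

**Lemma 2.2.** *Let $B_k=B(g_k,d_k)$. For $k\ge1$,*
$$B_{k+1}=\beta_k^2B_k+\beta_k\langle g_{k+1},g_k\rangle\langle g_{k+1},Rd_k\rangle.\tag{7}$$
*Hence $B_k/\|g_k\|^4$ is independent of $k\ge2$. If the method terminates, then $\Delta\equiv1$.*

*Proof.* Since $AR=I+zR$, expansion gives, for any $g,d$ and $\beta$,
$$B(g,-g+\beta d)=\beta^2B(g,d)+\beta\big(\|g\|^2\langle g,Rd\rangle-\langle g,d\rangle\langle g,Rg\rangle\big).\tag{8}$$
Put $P=\langle g_k,Rg_k\rangle$, $Q=\langle g_k,Rd_k\rangle$ and $W=\langle d_k,ARd_k\rangle$. From $g_{k+1}=g_k+\alpha_kAd_k$ and $\alpha_k\langle d_k,Ad_k\rangle=\gamma_k$ we obtain
$$\begin{aligned}\langle g_{k+1},Rd_k\rangle&=Q+\alpha_kW,\\ \langle g_k,Rg_{k+1}\rangle&=P+\alpha_k(zQ-\gamma_k),\\ \langle g_{k+1},Rg_{k+1}\rangle&=P+\alpha_k(2zQ-\gamma_k)+\alpha_k^2zW.\end{aligned}\tag{9}$$
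As $B_k=PW-Q(zQ-\gamma_k)$ and $\langle g_{k+1},d_k\rangle=0$, it follows that
$$B(g_{k+1},d_k)=B_k-\gamma_k\langle g_{k+1},Rd_k\rangle.\tag{10}$$
Now (7) follows from (8), (10) and (6), and the invariance follows from Lemma 2.1. If $g_{k+1}=0$, then (10) gives $B_k=0$. □

For the rest of this section we assume that the method does not terminate. In the notation of the last proof, with $k=2$,
$$\gamma_2^2\,\Delta(z)=(2zQ-\gamma_2)^2-4zPW.\tag{11}$$
For $k\ge2$ define
$$q_k=(-1)^k\frac{g_k}{\|g_k\|},\qquad b_k=\frac{\|g_{k+1}\|}{\alpha_k\|g_k\|}.$$
Apply $A$ to $g_k=-d_k+\beta_{k-1}d_{k-1}$ and use $Ad_j=(g_{j+1}-g_j)/\alpha_j$. For $k\ge3$ this gives
$$Aq_k=b_kq_{k+1}+a_kq_k+b_{k-1}q_{k-1},\qquad a_k=\langle q_k,Aq_k\rangle=\frac1{\alpha_k}+\frac{\beta_{k-1}}{\alpha_{k-1}}.\tag{12}$$

We now run (12) backward. For $k=2,1,0,\dots$, set $a_k=\langle q_k,Aq_k\rangle$, and define $b_{k-1}\geq0$ and a unit vector $q_{k-1}$ by
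$$b_{k-1}q_{k-1}=(A-a_k)q_k-b_kq_{k+1}.$$
Consecutive vectors remain orthogonal. We stop if $b_{k-1}=0$, and then put $q_{k-1}=0$. Let
$$F_k=\langle q_k,Rq_k\rangle,\qquad h_k=b_k\langle q_k,Rq_{k+1}\rangle-\tfrac12 .$$

**Lemma 2.3.** *For all $k$,*
$$h_k+h_{k-1}=(z-a_k)F_k,\qquad 4h_k^2-4b_k^2F_kF_{k+1}=\Delta.\tag{13}$$
*The numbers $b_k$ are bounded. The backward iteration can stop only if $\Delta\equiv1$.*

*Proof.* Write the recurrence as
$$b_kq_{k+1}+b_{k-1}q_{k-1}=(A-z)q_k+(z-a_k)q_k.$$
Its inner product with $Rq_k$ is the first identity. Its inner product with $R(b_kq_{k+1}-b_{k-1}q_{k-1})$ is
$$b_k^2F_{k+1}-b_{k-1}^2F_{k-1}=(z-a_k)(h_k-h_{k-1}).$$
Multiplying this by $F_k$ and using the first identity shows that $h_k^2-b_k^2F_kF_{k+1}$ is independent of $k$. At $k=2$, by (9), four times this quantity is
$$\frac{\big(2P+\alpha_2(2zQ-\gamma_2)\big)^2-4P\big(P+\alpha_2(2zQ-\gamma_2)+\alpha_2^2zW\big)}{\alpha_2^2\gamma_2^2},$$
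which equals $\Delta$ by (11).

Expansion at infinity gives
$$\Delta=1+4b_k\big(\langle q_k,Aq_{k+1}\rangle-b_k\big)z^{-2}+O(z^{-3}).$$
The coefficient of $z^{-2}$ is independent of $k$, so $b_k$ is bounded. If $b_k=0$, then $h_k=-1/2$ and $\Delta\equiv1$. □

Let $J$ be the bounded Jacobi matrix with diagonal entries $a_k$ and off-diagonal entries $b_k$, and let $e_k$ be the coordinate vectors. Define $F_k^J$ and $h_k^J$ in the same way as $F_k$ and $h_k$, with $J,e_k$ in place of $A,q_k$.

**Lemma 2.4.** *For $\operatorname{Im}z>0$ we have $\Delta(z)\notin(-\infty,0]$, and, with the principal square root,*
$$F_k=\sqrt\Delta\,F_k^J,\qquad h_k=\sqrt\Delta\,h_k^J.\tag{14}$$

*Proof.* The symmetric matrix
$$\Phi=\begin{pmatrix}F_2&h_2/b_2\\ h_2/b_2&F_3\end{pmatrix}$$
has positive definite imaginary part, because $q_2,q_3$ are independent. Its eigenvalues therefore lie in the upper half plane. Their product is not in $[0,\infty)$, and $\Delta=-4b_2^2\det\Phi$. This proves the first assertion.

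Cut $J$ between the indices $k$ and $k+1$, and let $w_-,w_+$ be the diagonal resolvent entries of the two parts at these indices. By the Schur complement formula, the corresponding $2\times2$ block of $(J-z)^{-1}$ is the inverse of
$$\begin{pmatrix}1/w_-&b_k\\ b_k&1/w_+\end{pmatrix}.$$
Inverting this matrix gives
$$4(h_k^J)^2-4b_k^2F_k^JF_{k+1}^J=1,\qquad b_k^2F_k^Jw_+^2+2h_k^Jw_++F_{k+1}^J=0.\tag{15}$$
Thus both $(F_k^J,h_k^J)$ and $(F_k,h_k)/\sqrt\Delta$ solve (13) with $1$ in place of $\Delta$.

For large $|z|$, both pairs have the form $(O(1/|z|),\,-\frac12+O(1/|z|))$, uniformly in $k$. Let $\epsilon$ be the supremum over $k$ of the difference of their first components. By the second equation of (13), their second components differ by $O(\epsilon/|z|)$. The first equation then gives $\epsilon=O(\epsilon/|z|^2)$, so $\epsilon=0$ for large $|z|$. Analytic continuation completes the proof. □

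**Corollary 2.5.** *We have $\Delta\equiv1$ if and only if $g_2,g_3,\dots$ are mutually orthogonal.*

*Proof.* If $\Delta\equiv1$, then (14) gives $\langle q_i,A^nq_j\rangle=\langle e_i,J^ne_j\rangle$ for $i,j\in\{2,3\}$ and all $n$. The same recurrence generates $q_k$ from $q_2,q_3$ and $e_k$ from $e_2,e_3$, so the $q_k$ are orthonormal.

Conversely, orthonormality and (12) give $\langle q_k,A^nq_k\rangle=\langle e_k,J^ne_k\rangle$ for $n\le k-2$. Then $\sqrt\Delta=F_k/F_k^J=1+O(z^{1-k})$ for every $k$, so $\Delta\equiv1$. □

Let $J_+$ be the part of $J$ with indices $k\ge3$, and let $\nu_+$ be its spectral measure for $e_3$.

**Lemma 2.6.** *Assume $\Delta\not\equiv1$. Then $\Sigma$ and the spectrum $\sigma(J)$ lie in the compact set*
$$\sigma(A)\cup\{x\in R\setminus\sigma(A):\ \Delta(x)\le0\}\subset(0,\infty).\tag{16}$$
*Moreover $|\Sigma|>0$, and for a real function $\xi$ with $|\xi|\le1$,*
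$$\log\Delta(z)=\int_\Sigma\frac{\xi(y)\,dy}{y-z},\qquad \operatorname{Im}z>0.\tag{17}$$
*The absolutely continuous part of $\nu_+$ has positive density almost everywhere on $\Sigma$.*

*Proof.* We have $\Delta(0)=\Delta(\infty)=1$, and (11) gives $\Delta(x)>0$ for $x<0$. So the set in (16) is a compact subset of $(0,\infty)$, and it contains $\Sigma$. Near a real point outside it, all the functions $F_k^J=F_k/\sqrt\Delta$ are analytic and real on the real axis. Such a point is not in $\sigma(J)$.

By Lemma 2.4, $\log\Delta$ has imaginary part between $-\pi$ and $\pi$, and it vanishes at infinity. Its Poisson representation is (17), with $\pi\xi(y)=\arg\Delta(y+i0)$. If $|\Sigma|=0$, this would give $\Delta\equiv1$.

Take $k=2$ in (15), so that $w_+$ is the Cauchy transform of $\nu_+$. By (14), the vector $y=(b_2w_+,1)^T$ satisfies $y^T\Phi y=0$. At almost every real $x$ all these functions have finite boundary values. Suppose that $w_+(x+i0)$ is real. Since $\operatorname{Im}\Phi\ge0$, we get $(\operatorname{Im}\Phi)y=0$. In a real orthonormal basis beginning with $y/\|y\|$, the matrix $\Phi$ then has first diagonal entry zero and a real off-diagonal entry. Hence $\det\Phi\le0$, that is, $x\notin\Sigma$. Therefore $\operatorname{Im}w_+(x+i0)>0$ almost everywhere on $\Sigma$, which is the last assertion. □

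## 3 FORWARD ANALYSIS

Except in Lemma 3.4, we assume throughout this section that $\Delta\not\equiv1$. The letters $c,C$ denote positive constants that do not depend on the iteration number or on the short intervals used below.

We first record two facts about $G$. If $\Sigma$ is a finite union of compact intervals, then $G(\Sigma)$ is the value at $0$ of the classical Green function with pole at infinity. Indeed, that function belongs to $\mathcal U(\Sigma)$. Any other member is, at each real point, the limit of its one-sided averages. It therefore vanishes on all of $\Sigma$, and the maximum principle applies. In particular
$$e^{-G([m,M])}=\theta_0.$$

Secondly, $0<G(\Sigma)<\infty$ for our set $\Sigma$. The Green function of an interval in $(0,\infty)$ containing $\Sigma$ gives positivity. Averaging $u\in\mathcal U(\Sigma)$ over $\Sigma$ gives
$$u(0)\le\sup_{t>0}\Big(\log t-\frac1{|\Sigma|}\int_\Sigma\log|y-t|\,dy\Big)<\infty.$$

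Let $\nu$ be the spectral measure of $J$ for $e_2$. Let $p_k$, $k\geq 3$, be the orthonormal polynomials of $\nu_+$, indexed so that $p_k$ has degree $k-3$, and put $p_2=0$.

**Lemma 3.1.** *For $k\ge3$ we have $c\le\|g_k\|\,|p_k(0)|\le C$. For every polynomial $p$ of degree at most $k-2$,*
$$|p(0)|\,\|g_k\|\le C\|p\|_{L^2(\nu)}.\tag{18}$$

*Proof.* By (12), the sequence $y_k=(-1)^k/\|g_k\|$ solves
$$b_ky_{k+1}+a_ky_k+b_{k-1}y_{k-1}=0,\qquad k\ge3.\tag{19}$$
Lemma 2.1 gives $b_ky_ky_{k+1}(f_k-f_{k+1})=-1/2$, so $f_ky_k$ is a second solution. Thus $p_k(0)$ is a nonzero constant multiple of $(f_2-f_k)y_k$, which proves the first assertion.

The sequence $\langle e_k,J^{-1}e_2\rangle$ also solves (19). It is square summable and positive at $k=2$. Since $f_k\to0$, it is a nonzero constant multiple of $f_ky_k$, and $|f_ky_k|\ge\|g_k\|/(2M)$. The polynomial $(p(x)-p(0))/x$ has degree less than $k-2$, so
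$$p(0)\langle e_k,J^{-1}e_2\rangle=\langle e_k,J^{-1}p(J)e_2\rangle .$$
This gives (18). □

**Theorem 3.2.** *For every start with $\Delta\not\equiv1$,*
$$\liminf_{k\to\infty}\|g_k\|^{1/k}\ge e^{-G(\Sigma)}>0.$$

*Proof.* Write
$$u_k(z)=\frac{\log|p_k(z)|}{k-3}=c_k+\int\log|z-t|\,d\rho_k(t).$$
The probability measures $\rho_k$ are supported in the convex hull of $\sigma(J)$. The $c_k$ are bounded below because the $b_k$ are bounded.

Take a subsequence along which $u_k(0)$ tends to its upper limit and $\rho_k$ tends weakly to some $\rho$. The potentials then converge in $L^1$ on bounded real intervals, and, along a further subsequence, almost everywhere on $\Sigma$.

Since $\sum k^{-2}\int p_k^2\,d\nu_+<\infty$, Lemma 2.6 shows that $p_k(x)=O(k)$ for almost every $x\in\Sigma$. Hence the $c_k$ are bounded above along the subsequence, and we may assume that they converge. The limit $u$ of the $u_k$ satisfies $u\le0$ almost everywhere on $\Sigma$.

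Let $T$ be the block of $J$ with indices $3,\dots,k-1$. Then
$$(T-z)(p_3,\dots,p_{k-1})^T=-b_{k-1}p_ke_{k-1},$$
so $b_{k-1}|p_k(z)|\ge|\operatorname{Im}z|$. Thus $u\ge0$ off the real axis, and also on it by upper semicontinuity. Consequently $u\in\mathcal U(\Sigma)$ and $u(0)\le G(\Sigma)$. Lemma 3.1 completes the proof. □

For the opposite inequality we need polynomials that are small in $L^2(\nu)$. The difficulty is that $\nu$ might have mass where $\Sigma$ is absent or very sparse.

Fix an integer $D\ge9$. For a dyadic interval $I$ of small length $r$, put $\eta=r^D$, and let $3I$ be the concentric interval of length $3r$. We call $I$ *thin* if $|\Sigma\cap3I|<\eta^2$, and *thick* otherwise. Define
$$[\phi]_I=\frac1\pi\int_I\operatorname{Im}\phi(x+i\eta)\,dx,\qquad \omega_I(t)=\frac1\pi\int_I\frac{\eta\,dx}{(x-t)^2+\eta^2},\qquad \|y\|_I^2=\langle y,\omega_I(A)y\rangle.$$
Thus $[\langle y,Ry'\rangle]_I=\langle y,\omega_I(A)y'\rangle$, and $\omega_I\ge1/4$ on $I$.

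**Lemma 3.3.** *If $I$ is thin and lies in a fixed bounded set, then, for small $r$,*
$$|[\Delta]_I|\le Cr^{D-2},\qquad \nu(I)\le Cr^{-1}\big(\|g_2\|_I^2+r^4\big).\tag{20}$$

*Proof.* Let $z=x+i\eta$ with $x\in I$. Splitting the integral (17) into the parts inside and outside $3I$ gives
$$|\arg\Delta(z)|\le\eta+2\eta/r,\qquad \big|\log|\Delta(z)|\big|\le 2\log(1/r)+C.$$
Hence $|\operatorname{Im}\Delta(z)|\le C\eta r^{-3}$, which proves the first inequality. By (14),
$$\operatorname{Im}F_2^J\le Cr^{-1}\big(\operatorname{Im}F_2+|F_2|\eta/r\big).$$
The second inequality follows because $\nu(I)\le4[F_2^J]_I$ and $\int_I|F_2(x+i\eta)|\,dx\le C\log(1/\eta)$. □

Put $\mu_I=\|v\|_I^2$ in case (K), and $\mu_I=\|g_0\|_I^2+\|d_0\|_I^2$ in case (P). Polynomials in $A$ commute with $\omega_I(A)$, so in both cases
$$\|g_2\|_I^2\le C\mu_I.\tag{21}$$
The next lemma says that the error leaves a trace in $\Delta$ wherever there is spectral mass.

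**Lemma 3.4.** *In case (K), and for almost every $(\alpha_0,\beta_0)$ in case (P), we have $\Delta\not\equiv1$, and there are a finite set $Z\subset(0,\infty)$ and an integer $D\ge9$ with the following property. For each compact $X\subset(0,\infty)\setminus Z$ and all sufficiently small dyadic $r$, every dyadic interval $I$ of length $r$ that meets $X$ satisfies*
$$\mu_I\ge r^5\quad\Longrightarrow\quad |[\Delta]_I|\ge r^{D-3}.\tag{22}$$

*Proof.* Suppose a real polynomial $S$ has no zero on $X$. For small $r$ it has constant sign, and is bounded away from zero, within a fixed distance of $I$. Beyond that distance $\omega_I\le C\eta$. Hence, for a fixed vector $y$,
$$|\langle y,S(A)\omega_I(A)y\rangle|\ge c\|y\|_I^2-C\eta.\tag{23}$$

*Case (K).* For any polynomial $p$, the function $\langle v,p(A)Rv\rangle$ differs from $p(z)\langle v,Rv\rangle$ by a polynomial. The terms in $\langle v,Rv\rangle^2$ therefore cancel in (3). Since $\Delta(\infty)=1$, we obtain
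$$\Delta(z)=1+\langle v,S(A)R(z)v\rangle\tag{24}$$
for a real polynomial $S$, which is not zero. Let $Z$ be its set of positive zeros. Then (23) gives (22) with $D=9$.

*Case (P).* By (1)–(3), $\Delta$ is a rational function of $(\alpha_0,\beta_0)$. We can take as its denominator a real polynomial $N_0$, independent of $z$, that vanishes only where $d_1=0$ or $g_2=0$. Hence
$$[\Delta]_I=N_I(\alpha_0,\beta_0)/N_0(\alpha_0,\beta_0),$$
where the $N_I$ are real polynomials of degree at most some fixed $n_0$. We fix a norm on these polynomials and bound $\|N_I\|$ from below.

Let $\Gamma(g)$ be the Gram determinant of $g,Ag$, and let $\Pi(g)$ be the orthogonal projection onto the complement of their span. Suppose $\Gamma(g_1)\ne0$. At $\beta_0=0$ we have $B_1=B_2=0$ and $\beta_1=\|g_2\|^2/\|g_1\|^2$, and $g_1,g_2$ form an orthogonal basis of the span of $g_1,Ag_1$. For all $\beta_0$ we have $\langle g_2,g_1\rangle=\beta_0\langle g_2,d_0\rangle$. So (7) and (8) give, at $\beta_0=0$,
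$$\begin{aligned}\frac{\partial B_2}{\partial\beta_0}&=\beta_1^2\big(\|g_1\|^2\langle g_1,Rd_0\rangle-\langle g_1,d_0\rangle\langle g_1,Rg_1\rangle\big)-\beta_1\langle g_2,d_0\rangle\langle g_2,Rg_1\rangle\\&=\frac{\|g_2\|^4}{\|g_1\|^2}\langle g_1,R\,\Pi(g_1)d_0\rangle .\end{aligned}$$
Since $\Pi(g_1)d_0$ is orthogonal to $g_1$, it follows that
$$\frac{\partial\Delta}{\partial\beta_0}\Big|_{\beta_0=0}=-\frac4{\|g_1\|^2}\langle g_1,AR\,\Pi(g_1)d_0\rangle.\tag{25}$$

By Cramer's rule, $\Gamma(g)\Pi(g)d_0$ is a homogeneous polynomial of degree four in $g$. Therefore
$$\Psi_I(\alpha_0)=\Gamma(g_1)\langle g_1,A\omega_I(A)\Pi(g_1)d_0\rangle$$
is a polynomial of degree at most five. Using (25) at six fixed values of $\alpha_0$ with $\Gamma(g_1)\ne0$, we see that its coefficients are bounded by $C\|N_I\|$.

Write
$$\Pi(Ad_0)d_0=S_1(A)d_0,\qquad \Pi(g_0)d_0=d_0-S_2(A)g_0.$$
The polynomial $S_1$ is nonzero because $S_1(0)=1$. The polynomial $S_2$ is nonzero because $\langle g_0,d_0\rangle\ne0$. Let $Z$ be the set of positive zeros of $S_1S_2$. Apart from the positive factors $\Gamma(Ad_0)$ and $\Gamma(g_0)$, the coefficient of $\alpha_0^5$ and the constant term of $\Psi_I$ are
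$$\langle d_0,A^2S_1(A)\omega_I(A)d_0\rangle,\qquad \langle g_0,A\omega_I(A)d_0\rangle-\langle g_0,AS_2(A)\omega_I(A)g_0\rangle.$$
By (23) and the Cauchy–Schwarz inequality,
$$\|d_0\|_I^2\le C(\|N_I\|+\eta),\qquad \|g_0\|_I^2\le C\big(\|N_I\|+\eta+\|g_0\|_I\|d_0\|_I\big).$$
Thus $\mu_I\le C(\|N_I\|+\eta)$. In particular $\|N_I\|\ge cr^5$ whenever $\mu_I\ge r^5$ and $r$ is small.

We now use the Remez inequality of [1]. In a fixed square, a nonzero polynomial $N$ of degree at most $n_0$ satisfies $|N|\le\epsilon\|N\|$ on a set of area at most $C\epsilon^{1/n_0}$. Take $D=9+2n_0$. For each $I$ meeting $X$ with $\mu_I\ge r^5$, the inequality $|N_I|<r^{D-4}$ holds on an area at most $Cr^2$. There are $O(1/r)$ such intervals, and these areas have a finite sum over all dyadic $r$. The Borel–Cantelli lemma gives (22) for almost every point of the square. Countably many squares and compact sets $X$ suffice.

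Finally, the coefficient of $\alpha_0^5$ in $\Gamma(g_1)\langle g_1,AR\,\Pi(g_1)d_0\rangle$ is $\Gamma(Ad_0)\langle d_0,A^2S_1(A)Rd_0\rangle$. It is not identically zero in $z$, because $S_1(A)d_0\ne0$. By (25), for some $z$ the function $\Delta(z)-1$ is a nonzero rational function of $(\alpha_0,\beta_0)$. So $\Delta\not\equiv1$ for almost every $(\alpha_0,\beta_0)$. □

**Corollary 3.5.** *In the situation of Lemma 3.4, for small $r$, every $I$ that meets $X$ and has $\mu_I\ge r^5$ is thick. The thin intervals of length $r$ that meet $X$ have total $\nu$-measure at most $r$.*

*Proof.* The first assertion follows by comparing (20) with (22). By (20) and (21), each thin interval then has $\nu(I)\le Cr^3$, and there are $O(1/r)$ of them. □

**Lemma 3.6.** *In the situation of Lemma 3.4, let $u\in\mathcal U(\Sigma)$. There is a constant $C_1$ such that, for every $\delta\in(0,1)$ and all large $k$, some polynomial $p$ of degree at most $(1+C_1\delta)k$ satisfies*
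$$\|p\|_{L^2(\nu)}\le 2e^{4\delta k},\qquad |p(0)|\ge e^{k(u(0)-C_1\delta)}.$$

*Proof.* Let $\rho$ be the measure of $u$. Choose $[t_0,t_1]\subset(0,\infty)$ containing $\sigma(J)$, $\Sigma$, $Z$ and the support of $\rho$. On $[0,t_1]^2$ we use the nonnegative kernels
$$\ell(x,t)=\log\frac{t_1}{|x-t|},\qquad \ell_r(x,t)=\min\Big\{\ell(x,t),\log\frac{t_1}r\Big\}.$$
Then $u(x)=c_1-\int\ell(x,t)\,d\rho(t)$ with $c_1\ge0$.

For a finite positive measure $\tau$ on $[t_0,t_1]$, of mass $\|\tau\|$, put
$$p_\tau(x)=\prod_{1\le j\le\|\tau\|}\frac{x-s_j}{t_1},\qquad s_j=\min\{t:\ \tau([t_0,t])\ge j\}.$$
We have $|p_\tau|\le1$ on $[0,t_1]$. The counting function of the $s_j$ differs from the distribution function of $\tau$ by at most one, and $\ell_r(x,\cdot)$ is unimodal. Integration by parts therefore gives
$$\log|p_\tau(x)|\le-\int\ell_r(x,t)\,d\tau(t)+3\log\frac{t_1}r,\qquad \log|p_\tau(0)|\ge-\int\ell(0,t)\,d\tau(t)-\log\frac{t_1}{t_0}.\tag{26}$$

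Choose an integer $K\ge3c_1+1$, and set
$$r=2^{-Kk},\qquad E=2D+1,\qquad L=E(1+3K/\delta),$$
$$X=\{x\in[t_0,t_1]:\ \operatorname{dist}(x,Z)\ge t_1e^{-c_1/\delta}\}.$$
The potential of $\rho$ is finite everywhere, since $u\geq0$. By Lusin's theorem and the continuity principle for potentials [10, section 3.1], we can write $\rho=\rho_1+\rho_2$ with positive measures such that $\|\rho_2\|\le\delta/L$ and $\rho_1$ has a continuous potential. Let $V_i(x)=\int\ell(x,t)\,d\rho_i(t)$. We take
$$p(x)=e^{c_1k}\,p_{k\rho_1}(x)\,p_{Lk\rho_2}(x)\prod_{\zeta\in Z}\Big(\frac{x-\zeta}{t_1}\Big)^{\lceil\delta k\rceil}.$$
The small irregular part $\rho_2$ thus receives $L$ times its share of zeros. The bound on the degree is immediate. The bound on $|p(0)|$ follows from (26) and $c_1-V_1(0)\ge u(0)$. In both bounds $C_1$ depends only on $t_0,t_1$ and $Z$.

On $[t_0,t_1]\setminus X$, the last product ensures that $|p|\le1$. By Corollary 3.5, the thin intervals that meet $X$ contribute at most $re^{2c_1k}\le1$ to $\int p^2\,d\nu$. Since $\nu$ is a probability measure, it remains to prove that $|p(x)|\le e^{4\delta k}$ when $x\in X$ lies in a thick interval $I$.

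Put $V(x)=\int\ell_r(x,t)\,d\rho_2(t)$, and average $\ell(y,t)$ over $y\in\Sigma\cap3I$. If $|x-t|\ge4r$, the average is at most $\ell_r(x,t)+\log2$. Otherwise, for large $k$, it is at most
$$1+\log\frac{2t_1}{|\Sigma\cap3I|}\le E\,\ell_r(x,t).$$
So the average of $V_2$ is at most $EV(x)+\delta$. Almost everywhere on $\Sigma$ we have $c_1-V_1=V_2$. The uniform continuity of $V_1$ now gives, for large $k$,
$$c_1-V_1(x)\le EV(x)+2\delta.\tag{27}$$

By Dini's theorem, $\int\ell_s(x,t)\,d\rho_1(t)\to V_1(x)$ uniformly as $s\to0$. Applying (26) with a small fixed $s$ in place of $r$, we get, for large $k$,
$$\log|p_{k\rho_1}(x)|\le k(\delta-V_1(x)).\tag{28}$$
Applying (26) with $r$ itself, we get
$$\log|p_{Lk\rho_2}(x)|\le k\min\{0,\,3K-LV(x)\}\le k(\delta-EV(x)).\tag{29}$$
The last inequality is clear if $EV(x)\le\delta$, and otherwise it follows from the choice of $L$. Together, (27)–(29) give $\log|p(x)|\le4\delta k$. □

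We can now prove the main result.

**Theorem 3.7.** *Let $A$ be any bounded positive definite self-adjoint operator, with $mI\le A\le MI$. For every start (K), and for almost every $(\alpha_0,\beta_0)\in R^2$ in a start (P), the method (1)–(2) does not terminate, and*
$$\lim_{k\to\infty}\|g_k\|^{1/k}=\lim_{k\to\infty}f_k^{1/(2k)}=e^{-G(\Sigma)}\in(0,1),$$
*where $\Sigma$ is defined by (3) and (4).*

*Proof.* By Lemma 3.4 we have $\Delta\not\equiv1$, so termination is excluded by Lemma 2.2. Insert the polynomials of Lemma 3.6 in (18) and let $\delta\to0$. This gives $\limsup\|g_k\|^{1/k}\le e^{-u(0)}$ for every $u\in\mathcal U(\Sigma)$. Theorem 3.2 gives the matching lower bound. The statement for $f_k$ follows from $2mf_k\le\|g_k\|^2\le2Mf_k$. □

## 4 THE EFFECT OF SMALL ERRORS

One might expect a small error to have a small effect on the rate. The first result of this section shows that this is false.

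**Theorem 4.1.** *Let $A$ be diagonal on $\ell^2$, with the simple eigenvalues*
$$m+(M-m)\,i\,2^{-j},\qquad j\ge1,\quad i\text{ odd},\quad 0<i<2^j.$$
*Let $v$ have the squared component $r_j=2^{-j2^j}$ at each eigenvalue of level $j$. The standard start $g_1=v$, $d_1=-v$ gives $\|g_{k+1}\|\le C^kk^{-k/2}$. Every start (K) based on $v$ gives*
$$\lim_{k\to\infty}\|g_k\|^{1/k}\ge\theta_0 .$$
*In particular this holds with $g_0=v$, $d_0=-v$ for almost every $(\alpha_0,\beta_0)$, however close to the correct values.*

*Proof.* For $2^j\le k<2^{j+1}$, compare the standard method with the residual polynomial that vanishes at the $2^j-1$ eigenvalues of level at most $j$. This polynomial is bounded by $\kappa^k$ on $[m,M]$. The remaining components of $v$ have squared norm $O(2^jr_{j+1})$. This proves the first bound.

For a start (K), let $u\in\mathcal U(\Sigma)$ have the measure $\rho$, and let $X\subset[m,M]\setminus Z$ be a compact interval of positive length. Each eigenvalue of level $j$ in $X$ lies in a dyadic interval $I$ of length $r_j$, and $\mu_I\ge r_j/4$. For large $j$ these intervals are thick, by Corollary 3.5. Let $\tau_j$ be the average, over these intervals, of normalized Lebesgue measure on $\Sigma\cap3I$. Let $Y_j$ be the set of points within $2^{-j^3}$ of an eigenvalue of level $j$. Uniformly for $t$ in the support of $\rho$,
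$$\int\log|y-t|\,d\tau_j(y)\ge\frac1{|X|}\int_X\log|y-t|\,dy-o(1)-Cj\,\mathbf 1_{Y_j}(t).\tag{30}$$
Indeed, all the eigenvalues except the one nearest to $t$ contribute a Riemann sum for the integral, up to $o(1)$. The nearest one contributes at least $-Cj^32^{-j}$ if $t\notin Y_j$. By thickness, it always contributes at least $-C2^{-j}\log(1/r_j)\geq-Cj$.

Since $\int u\,d\tau_j=0$, integration of (30) against $\rho$ gives
$$\frac1{|X|}\int_Xu\,dx\le o(1)+Cj\rho(Y_j).$$
For large $n$ the sets $Y_j$, $n\le j\le n^2$, are disjoint, while $\sum_{j=n}^{n^2}1/j\to\infty$. Hence $\liminf j\rho(Y_j)=0$, and $u=0$ almost everywhere on $X$. It follows that $u\in\mathcal U([m,M])$. Thus $G(\Sigma)\le G([m,M])$, and Theorem 3.7 gives the inequality.

The starts in the last assertion are polynomials in $A$ applied to $v$, and Lemma 3.4 shows that almost all of them have $\Delta\not\equiv1$. □

For continuous spectrum the method can instead recover completely, and we can say exactly when it does.

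**Theorem 4.2.** *Consider a start (K). Suppose that the absolutely continuous part of the spectral measure $\mu$ of $v$ has positive density almost everywhere on $[m,M]$.*

*(a) If $\Delta(x)<0$ for some real $x\notin[m,M]$, then $\lim\|g_k\|^{1/k}>\theta_0$.*

*(b) Otherwise*
$$\frac{\|g_{k+1}\|}{\|g_k\|}\to\theta_0,\qquad \beta_k\to\theta_0^2,\qquad \alpha_k\to\frac4{(\sqrt m+\sqrt M)^2}.$$

*If $\int\frac{d\mu(t)}{(t-m)(M-t)}<\infty$, there is an $\epsilon>0$, depending only on $\mu$, such that case (b) occurs whenever the polynomial $S$ in (24) satisfies $|S|\le\epsilon$ on $[m,M]$.*

*Proof.* By (24), $\operatorname{Im}\Delta(x+i0)=\pi S(x)\mu'(x)\ne0$ almost everywhere on $[m,M]$. Up to a null set, therefore,
$$\Sigma=[m,M]\cup\{x\notin[m,M]:\ \Delta(x)<0\}.$$
In case (a) this set contains a further interval. The maximum principle gives $G(\Sigma)<G([m,M])$, and Theorem 3.7 applies.

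In case (b), (16) shows that $J$ has only isolated eigenvalues outside $[m,M]$, each of finite multiplicity. By Lemma 2.6, $J_+$ thus has essential spectrum $[m,M]$, and $\nu_+$ has positive density almost everywhere there. Denisov's theorem [4] states that these two conditions imply $a_k\to(m+M)/2$ and $b_k\to(M-m)/4$.

The limiting characteristic roots of (19) are then $-\theta_0$ and $-1/\theta_0$. By Poincaré's theorem on recurrences, $y_{k+1}/y_k$ tends to one of them. It tends to the second, because $g_k\to0$. The limits of $\beta_k$ and $\alpha_k=\sqrt{\beta_k}/b_k$ follow.

Finally, for real $x\notin[m,M]$, (24) gives $|\Delta(x)-1|\le\epsilon\int|t-x|^{-1}d\mu(t)$. Under the last hypothesis this integral is bounded independently of $x$. □

The polynomial $S$ depends continuously on the errors made in a fixed number of coefficients of a standard run, and in the setting of Theorem 4.2 it vanishes when there are none. So, under the last hypothesis of that theorem, sufficiently small errors of this kind leave the convergence factor unchanged. For the operator of Theorem 4.1, in contrast, almost every error in the first iteration destroys superlinear convergence and leaves the Chebyshev rate or worse.

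These results concern exact arithmetic and quadratic functions, and they do not estimate how soon the limiting rate is reached. For starts with $\Delta\not\equiv1$ that are not covered by Theorem 3.7, we have proved only the lower bound of Theorem 3.2.
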